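# No-regret $k$-server is NP-hard, even with any constant factor more servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Mansour gave a competitive $k$-server algorithm with regret $\tilde O(k\sqrt T)$ against the best fixed placement of the servers. Its running time is exponential in $k$, and they conjectured that such a regret bound is NP-hard to achieve. We prove the conjecture in a stronger form. For every constant $\beta$, an efficient algorithm with $\beta k$ servers must have *linear* regret against $k$ fixed servers, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when the requests are drawn independently from a known distribution.

We also show that sublinear regret with $k$ servers on $n$ points cannot be achieved in time $f(k)n^{o(k)}$, under the randomized Exponential Time Hypothesis. On the other hand, $k\lceil\ln T\rceil$ servers suffice for regret $\tilde O(k\sqrt T)$ in polynomial time.

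## 1 Introduction

An online algorithm is usually measured against one of two benchmarks. Competitive analysis compares it to the best offline schedule and allows a multiplicative loss. Regret minimization compares it to the best fixed state and allows only a sublinear additive loss. Daniely and Mansour [8] showed that in every metrical task system a single algorithm can meet both requirements.

Their algorithm keeps a weight for every state, and many problems have exponentially many states. For paging they found an efficient implementation. For $k$-server they conjectured that regret $O(\sqrt{\mathrm{poly}(k,D)\,T})$ is NP-hard to achieve, where $D$ is the maximal switching cost [8, Section 4]. As evidence, they proved that an efficient algorithm would yield a $(2+\epsilon)$-approximation for $k$-median.

That evidence no longer stands. A $(2+\epsilon)$-approximation was found in 2025 [7], and recent preprints go below $2$ [2] and down to $1+2/e+\epsilon$ [18]. The benchmark is also rather generous. A fixed placement pays for a round trip to each request, while an online server may stay where it was last needed. One might therefore hope that an efficient algorithm can match it, at least with some extra servers.

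Our main result rules this out for every constant factor of extra servers, even if no competitive ratio is required. Our second result shows that the $n^{O(k)}$ running time of [8] is optimal up to a constant in the exponent.

The difficulty is that a good online strategy need not describe any fixed placement. Its servers may stand only on past requests, and they keep moving. We show how to decode a Label Cover solution from the statistics of their positions. Whenever the decoding fails, a random request either is expensive or increases a bounded potential, in expectation.

**Related Work.** Efficient algorithms with *approximate* regret guarantees for online clustering were given by Fotakis, Piliouras and Skoulakis [10] and, with moving costs, by Christou, Skoulakis and Cevher [5]. The former paper also proves a conditional hardness result, for a model in which centers are fixed before a batch of clients arrives. For i.i.d. requests, Cogill and Lall [6] showed that round trips from an optimal $k$-median solution cost at most twice the optimal online policy. This policy was recently shown to be $O(\log k)$-competitive [4, 15]. Our result says that matching its cost is NP-hard, even for a policy with $\beta k$ servers.

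Technically, the closest work concerns *eternal domination*, where guards on a graph answer each attack by moving one guard along one edge. The survey [14] notes its relation to $k$-server. Klostermeyer and MacGillivray [13] showed that $\binom{\alpha+1}{2}$ guards suffice in a graph with independence number $\alpha$. Goldwasser and Klostermeyer [11] showed that this is tight for complements of Kneser graphs. Lemma 6.2 is a variant of their lower bound, and we claim no novelty for its lexicographic extremal argument. What is new is its use for decoding, together with the potential argument that handles random requests. Our metric is the usual one for facility location hardness [12], and encoding Label Cover constraints as elements to be covered goes back to [16, 9].

## 2 Model and Results

### 2.1 Regret for $k$-server

The algorithm is given an $n$-point metric space $(X,d)$ of diameter at most $1$, an integer $k$ and a horizon $T$. An oblivious adversary chooses requests $r_1,\dots,r_T\in X$. The algorithm has $\beta k$ servers, for an integer $\beta\ge1$, and one of them must visit $r_t$ before $r_{t+1}$ is revealed. Its cost $\mathrm{ALG}$ is the total distance traveled. The benchmark of [8] is

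$$\mathrm{STAT}=\min_{C\subseteq X,\ |C|=k}\ \sum_{t=1}^T 2\,d(r_t,C),$$

and the *regret* is $\mathbb E[\mathrm{ALG}]-\mathrm{STAT}$. The setting of [8] is $\beta=1$. Their algorithms may serve a request by a round trip, which our model allows as well. An algorithm is *efficient* if its time per round is polynomial in $T$ and in the size of the input.

### 2.2 Lower bounds

**Theorem 2.1.** *For every integer $\beta\ge1$ there is $\epsilon>0$ with the following property. Suppose that an efficient algorithm with $\beta k$ servers has regret at most $\epsilon T+\mathrm{poly}(n)T^{1-\mu}$, for some constant $\mu>0$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. If the algorithm is deterministic, then $\mathrm P=\mathrm{NP}$.*

The case $\beta=1$ proves the conjecture of [8]. Since $\mathrm{STAT}\le 2T$, the theorem also excludes a cost of $(1+\epsilon/2)\mathrm{STAT}+\mathrm{poly}(n)T^{1-\mu}$. We derive it from the following result on i.i.d. requests, stated before scaling the diameter to $1$.

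**Theorem 2.2.** *For every integer $\beta\geq 1$ there are $\delta>0$ and a polynomial time reduction that maps a SAT formula to a metric space $X$ with distances in $\{1,2,3,4\}$, an integer $k\le |X|$ and a set $Q\subseteq X$, such that:*

- *If the formula is satisfiable, then $\mathrm{STAT}\le 2T$ for every sequence of $T$ requests from $Q$.*
- *Otherwise, on $T$ independent uniform requests from $Q$, every online algorithm with $\beta k$ servers has expected cost at least $(2+\delta)T-O_\beta(k)$, regardless of its running time.*

In particular, the optimal long-run cost per request in the i.i.d. $k$-server problem is NP-hard to approximate within some constant factor.

We next consider the exponent in the running time. The randomized Exponential Time Hypothesis (ETH) states that bounded-error algorithms for 3SAT need time exponential in the number of variables.

**Theorem 2.3.** *Assume the randomized ETH, and let $f$ be computable and $\mu>0$. No algorithm with $k$ servers has both regret $f(k)n^{o(k)}T^{1-\mu}$ and time per round $f(k)n^{o(k)}\mathrm{poly}(T)$.*

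### 2.3 An upper bound

Standard tools show that $\epsilon$ in Theorem 2.1 must decay with $\beta$, and that $\beta$ cannot be replaced by $\ln T$.

**Proposition 2.4.** *There is an efficient algorithm with $\beta k$ servers whose regret is at most*
$$2e^{-\beta}T+2k\sqrt{8\beta T\ln n}+\beta k .$$
*For $\beta=\lceil\ln T\rceil$ this is $O(k\sqrt{T\log T\log n})$.*

## 3 Overview of the Proofs

**Why set cover is not enough.** Consider the usual metric of a set cover instance, where sets are facilities and elements are clients. If $k$ sets cover all elements, the benchmark pays $2$ per request. A server standing on a client also pays $2$ to reach any client that shares a set with it.

Now take a maximal family of clients no two of which share a set. It has at most $k$ members, it can be found greedily, and every client is within distance $2$ of it. So a placement that is good for the next request is easy to find. Hardness must come from the need to stay well placed after moving.

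**Servers cannot hedge between many labels.** We reduce from Label Cover over an alphabet $\Sigma$. Every vertex has many copies, and there is a facility for every copy and label. The benchmark has one server per copy. A client specifies a set of labels in each of several copies, so a server standing on it keeps all these labels available.

Suppose that at most $m$ servers touch a given copy. One might expect them to be able to answer, indefinitely, all label sets of density about $1/m$. As in [11], they already fail at density about $1/\sqrt m$. It follows that $s=O(\sqrt m\log|\Sigma|)$ troublesome sets cover all labels except for a short list. We decode a label from this list.

The square root is essential. Our clients must touch $2s$ copies, so an average copy is touched by up to $2\beta s$ servers. We need this number to be much smaller than $m$, which holds once $\sqrt m\gg\beta\log|\Sigma|$.

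**Random requests.** An oblivious adversary does not know where the servers are. However, a copy touched by at most $m$ servers has only a constant number of possible local states. A random request therefore has a constant probability of hitting copies in prescribed frequent states with prescribed label sets. For the right choice of sets, every cheap response puts some copy in a *rare* state.

Our potential sums, over all local states, the harmonic number of the count of copies in that state. Creating a rare state increases it a lot. The expected loss from disturbing random copies is bounded, whatever the counts are. Since the potential is bounded, a constant fraction of the responses must be expensive.

**Few servers.** For Theorem 2.3 we cannot afford many copies. We instead use a gadget of four servers that forces one of them to commit to a single set of a set cover instance.

## 4 Future Directions

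Let $\rho(\beta)$ be the infimum of all $\rho\geq 0$ such that an efficient algorithm with $\beta k$ servers has regret $\rho T+\mathrm{poly}(n)T^{1-\mu}$ for some $\mu>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, our results give
$$0<\rho(\beta)\le 2e^{-\beta}\qquad\text{for every }\beta .$$
We do not determine the rate of decay. Our lower bound is triply exponentially small in a polynomial of $\beta$, and we have not tried to optimize it. It would be interesting to know whether sublinear regret can be achieved efficiently with $o(k\log n)$ servers. The best multiplicative factor against $\mathrm{STAT}$ with exactly $k$ servers also remains to be determined.

## 5 Incidence Spaces

**Notations and conventions.** We write $H(j)=\sum_{i=1}^j 1/i$, with $H(0)=0$. For a multiset $\sigma$ containing $A$, we denote by $\sigma-A+B$ the result of replacing one occurrence of $A$ by $B$.

An *incidence space* consists of a set $F$ of facilities and a set $Q$ of clients. Each client $q$ has a nonempty *footprint* $F(q)\subseteq F$, and different clients may have the same footprint. The distances between distinct points are as follows.

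- Two facilities are at distance $2$.
- A facility $x$ and a client $q$ are at distance $1$ if $x\in F(q)$, and $3$ otherwise.
- Two clients are at distance $2$ if their footprints meet, and $4$ otherwise.

This is a metric. Every two-step path has length at least $2$. A two-step path from a facility to a client has length at least $3$. A two-step path between clients with disjoint footprints has length at least $4$.

All our requests will be clients. An algorithm is *lazy* if its servers start on clients and, in each round, it only moves one server directly to the request, possibly by distance $0$. The following fact is standard [17].

**Lemma 5.1.** *Every algorithm with $\beta k$ servers can be simulated online, with polynomial overhead, by a lazy algorithm whose cost is larger by at most $4\beta k$.*

*Proof.* When server $i$ of the given algorithm serves a request, move server $i$ of the lazy algorithm to it. By the triangle inequality, each lazy server travels at most as far as its counterpart, plus their initial distance. ∎

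Every step of a lazy algorithm costs $0$, $2$ or $4$. We call it *free* if it costs $0$ and *long* if it costs $4$. Thus

$$\mathrm{ALG}=2T+2\cdot\#\{\text{long steps}\}-2\cdot\#\{\text{free steps}\}. \tag{1}$$

## 6 Hardness with Extra Servers

### 6.1 Escaping sets

Let $\Sigma$ be a set of $R\ge3$ labels and let $w\ge1$ be an integer. Put
$$m=w^2,\qquad \ell=4w^3,\qquad s=\lceil 8w\ln R\rceil .$$

**Definition 6.1.** A *type* is a multiset of exactly $m$ subsets of $\Sigma$, possibly empty ones. Let $\mathcal R$ be a family of types. A set $B\subseteq\Sigma$ *escapes* $\mathcal R$, with *witness* $\sigma\in\mathcal R$, if
$$\sigma-A+B\notin\mathcal R\quad\text{for every }A\in\sigma\text{ with }A\cap B\ne\emptyset .$$

**Lemma 6.2.** *For every nonempty family $\mathcal R$ of types there are $s$ sets that escape $\mathcal R$ and whose union omits fewer than $\ell$ labels.*

*Proof.* We claim that every $S\subseteq\Sigma$ with $|S|\ge\ell$ contains an escaping set of size $b=\lfloor |S|/(4w)\rfloor$. Note that $b\ge m$ and $b\ge|S|/(8w)$.

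The claim implies the lemma. Start with $S=\Sigma$ and remove escaping sets while $|S|\ge\ell$. The process stops within $s$ steps, because $R(1-\frac1{8w})^s\le1$. If it stops early, add copies of the empty set, which escapes vacuously.

To prove the claim, call a set *regular* if it is a $b$-element subset of $S$. For a type $\sigma$, let $\mathrm{reg}(\sigma)$ be the number of its regular members. The *load* of a label $a\in S$ is the number of regular members that contain it. Both counts are with multiplicity. Let $n_\lambda(\sigma)$ be the number of labels of $S$ with load $\lambda$. Choose $\sigma\in\mathcal R$ that lexicographically maximizes

$$\big(\mathrm{reg}(\sigma),\,n_0(\sigma),\,n_1(\sigma),\dots,n_m(\sigma)\big). \tag{2}$$

We first show that $n_\lambda(\sigma)\ge2b$ for some $\lambda$. Otherwise, sort $S$ by increasing load and split its first $4wb$ labels into blocks of size $2b$, numbered $0,\dots,2w-1$. Every label in block $i$ then has load at least $i$. The total load is therefore at least $2bw(2w-1)>mb$. This is impossible, as there are at most $m$ regular members, each of size $b$.

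Let $S_\lambda$ be the set of labels with this load $\lambda$. For every regular member of $\sigma$ that meets $S_\lambda$, mark one label in the intersection. Since $|S_\lambda|\ge 2b\ge b+m$, there is a set $B\subseteq S_\lambda$ of $b$ unmarked labels.

Let $A\in\sigma$ meet $B$. We show that replacing $A$ by $B$ increases (2), so that $\sigma-A+B\notin\mathcal R$.

If $A$ is not regular, then $\mathrm{reg}$ increases. If $A$ is regular, then $\mathrm{reg}$ is unchanged and $A\setminus B$ contains a marked label. Hence the smallest load $\lambda'$ in $A\setminus B$ satisfies $1\le\lambda'\le\lambda$. The replacement lowers the loads in $A\setminus B$ by one, and raises those in $B\setminus A$ from $\lambda$ to $\lambda+1$. So $n_i$ is unchanged for $i<\lambda'-1$, while $n_{\lambda'-1}$ increases. ∎

### 6.2 The reduction

A Label Cover instance consists of a loopless graph $(V,E)$ with $E\neq\emptyset$, an alphabet $\Sigma$, and a nonempty relation $\Pi_e\subseteq\Sigma\times\Sigma$ for every edge $e=(u,v)$. A labeling $\phi:V\to\Sigma$ satisfies $e$ if $(\phi(u),\phi(v))\in\Pi_e$. We use the following consequence of the PCP and parallel repetition theorems.

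**Theorem 6.3** ([1, 19, 9]). *There is $\eta>0$ such that, for arbitrarily large constants $R$, SAT reduces in polynomial time to Label Cover on regular graphs with $|\Sigma|=R$, as follows. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $R^{-\eta}$ fraction of them.*

The repeated 3SAT-5 game of [9] is biregular. Duplicating the vertices on each side makes it regular without changing its value.

**Parameters.** Set $w=\lceil360\beta\ln R\rceil$ and define $m,\ell,s$ as above. Then $s\le9w\ln R$, and $\ell$ is polylogarithmic in $R$. We can therefore fix $R$ so that

$$m\ge40\beta s\qquad\text{and}\qquad \ell^2R^{-\eta}\le\tfrac1{10}. \tag{3}$$

Let $\Gamma$ be the number of types, and put $P=2^{2sR}$ and $J=10\Gamma$. Define $\theta_0>\theta_1>\dots>\theta_J$ by

$$\theta_0=\frac1{2\Gamma},\qquad \gamma_j=\frac{(\theta_j/2)^{2s}}{2P},\qquad \theta_{j+1}=\frac{\gamma_j}{4s\Gamma+2}. \tag{4}$$

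Finally, let $\delta=2\theta_J$ and $M=\lceil2\beta s/\theta_J\rceil$. All these numbers depend only on $\beta$.

**The space.** Every vertex has $M$ *copies*, and $k=M|V|$. The facilities are the pairs $(p,a)$, where $p$ is a copy and $a\in\Sigma$.

A *pattern* for an edge $e=(u,v)$ is a tuple $(B_1,\dots,B_{2s})$ of subsets of $\Sigma$ such that every $(a,a')\in\Pi_e$ satisfies
$$a\in B_1\cup\dots\cup B_s\qquad\text{or}\qquad a'\in B_{s+1}\cup\dots\cup B_{2s}.$$
A client consists of an edge $(u,v)$, a pattern for it, copies $p_1,\dots,p_s$ of $u$, and copies $p_{s+1},\dots,p_{2s}$ of $v$. The copies need not be distinct. Its footprint is $\bigcup_i\{p_i\}\times B_i$, which is nonempty because $\Pi_e$ is. Every edge has between $1$ and $P$ patterns, so

$$|E|M^{2s}\le|Q|\le P|E|M^{2s}. \tag{5}$$

In particular, the reduction runs in polynomial time.

**The satisfiable case.** Let $\phi$ satisfy all edges. Let $C$ consist of the $k$ facilities $(p,\phi(v))$, where $v\in V$ and $p$ is a copy of $v$. By the definition of a pattern, $C$ meets every footprint. Hence $\mathrm{STAT}\le2T$.

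### 6.3 The potential

Let $Y$ be a placement of $\beta k$ servers on clients. The *trace* of a client $q$ on a copy $p$ is $\{a:(p,a)\in F(q)\}$. The *profile* of $p$ is the multiset of nonempty traces on $p$ of the servers' positions, with one entry for each such server. We say that $p$ *fits* a type $\sigma$ if its profile is a sub-multiset of $\sigma$. A copy may fit many types.

Let $\nu_Y(v,\sigma)$ be the number of copies of $v$ that fit $\sigma$, and define
$$\Phi(Y)=M\sum_{v\in V}\sum_{\sigma}H\big(\nu_Y(v,\sigma)\big).$$
Clearly $0\le\Phi(Y)\le k\Gamma H(M)$.

**Lemma 6.4.** *Suppose that the formula is unsatisfiable, and fix a placement $Y$. For every $q\in Q$ choose an arbitrary server. Let $\mathrm{cost}(q)$ be its distance to $q$, and let $Y_q$ be the placement obtained by moving it to $q$. Then, for uniform $q\in Q$,*
$$\mathbb E\big[\mathrm{cost}(q)+2\delta\,(\Phi(Y_q)-\Phi(Y))\big]\ge2+\delta .$$

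*Proof.* We proceed in five steps.

**Separating frequent types from rare ones.** Each of the $|V|\Gamma$ numbers $\nu_Y(v,\sigma)/M$ lies in at most one of the $J$ intervals $[\theta_{j+1},\theta_j)$. Fix $j<J$ whose interval contains at most $|V|\Gamma/J=|V|/10$ of them.

Call a vertex *crowded* if more than half of its copies have a profile of size greater than $m$. Each server contributes to at most $2s$ profiles, so the profile sizes sum to at most $2s\beta M|V|$. By (3), at most $4s\beta|V|/m\le|V|/10$ vertices are crowded.

Call $v$ *good* if it is not crowded and no number $\nu_Y(v,\sigma)/M$ lies in $[\theta_{j+1},\theta_j)$. At least $4/5$ of the vertices are good. For good $v$, let
$$\mathcal R_v=\{\sigma:\nu_Y(v,\sigma)\ge\theta_jM\}.$$
At least $M/2$ copies of $v$ fit some type, so one type is fitted by at least $M/(2\Gamma)\ge\theta_jM$ copies. Hence $\mathcal R_v\ne\emptyset$. Moreover,

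$$\sigma\notin\mathcal R_v\ \Longrightarrow\ \nu_Y(v,\sigma)<\theta_{j+1}M. \tag{6}$$

**Decoding.** For every good $v$, apply Lemma 6.2 to $\mathcal R_v$. Fix the resulting $s$ escaping sets and a witness for each. Let $L_v$ be the set of labels they omit, so that $|L_v|<\ell$.

Call an edge $e=(u,v)$ *exposed* if both its ends are good and $\Pi_e\cap(L_u\times L_v)=\emptyset$. We claim that at least half of the edges are exposed.

By regularity, at least $3/5$ of the edges have two good ends. Label each good vertex by an independent uniform element of its list. Use an arbitrary label if the list is empty or the vertex is not good. An edge with good ends that is not exposed is satisfied with probability at least $1/\ell^2$. By Theorem 6.3 and (3), such edges form at most a $1/10$ fraction of $E$. This proves the claim.

For an exposed edge $(u,v)$, the escaping sets of $u$ followed by those of $v$ form a pattern $(B_1,\dots,B_{2s})$. Let $\sigma_1,\dots,\sigma_{2s}$ be their witnesses. Call a client *critical* if it consists of an exposed edge, this pattern, and distinct copies $p_1,\dots,p_{2s}$ such that each $p_i$ fits $\sigma_i$.

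Since $\theta_jM\ge2s$, there are at least $\theta_jM-s\ge\theta_jM/2$ choices for each $p_i$, given the previous ones. By (4) and (5),

$$\Pr[q\text{ is critical}]\ge\frac{(|E|/2)\,(\theta_jM/2)^{2s}}{P|E|M^{2s}}=\gamma_j. \tag{7}$$

**The loss in potential.** Let $q$ be any client, with copies $p_1,\dots,p_{2s}$. Let $\nu_q^-(v,\sigma)$ count the copies of $v$ that fit $\sigma$ in $Y$ and are not among the $p_i$. Put $\Phi_q^-=M\sum_{v,\sigma}H(\nu_q^-(v,\sigma))$.

Conditioned on the edge and the pattern of a uniform client, the $p_i$ are independent uniform copies of their vertices. Delete them from the counts one at a time. Each deletion can affect only the $\Gamma$ terms of one vertex. If such a term currently counts $x\ge1$ copies, it drops by $M/x$ with probability $x/M$, and is otherwise unchanged. Its expected drop is thus at most $1$, and

$$\mathbb E\big[\Phi(Y)-\Phi_q^-\big]\le2s\Gamma. \tag{8}$$

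**The gain in potential.** When a server moves to $q$, the profile of a copy other than the $p_i$ can only shrink. Such a copy still fits every type it fitted before. Hence $\nu_{Y_q}(v,\sigma)\ge\nu_q^-(v,\sigma)$ for all $v$ and $\sigma$, and so $\Phi(Y_q)\ge\Phi_q^-$.

Now suppose that $q$ is critical and the step is not long. The footprint of the server's old position meets $F(q)$. So for some $i$, its trace $A$ on $p_i$ meets the trace of $q$ on $p_i$. The latter is exactly $B_i$, because the copies are distinct. Let $v$ be the vertex of $p_i$.

Since $p_i$ fits $\sigma_i$ in $Y$, we have $A\in\sigma_i$. The move replaces $A$ by $B_i$ in the profile of $p_i$, so in $Y_q$ this copy fits $\sigma'=\sigma_i-A+B_i$. Therefore $\nu_{Y_q}(v,\sigma')\ge\nu_q^-(v,\sigma')+1$.

As $B_i$ escapes $\mathcal R_v$ with witness $\sigma_i$, we have $\sigma'\notin\mathcal R_v$. By (6), $\nu_q^-(v,\sigma')<\theta_{j+1}M$. Using $\theta_{j+1}M\ge1$, we get
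$$\Phi(Y_q)-\Phi_q^-\ge\frac{M}{\theta_{j+1}M+1}\ge\frac1{2\theta_{j+1}} .$$
Since also $1/\delta\ge1/(2\theta_{j+1})$, every $q\in Q$ satisfies

$$\Phi(Y_q)-\Phi_q^-+\frac{\mathbf 1[\text{the step is long}]}{\delta}\ \ge\ \frac{\mathbf 1[q\text{ is critical}]}{2\theta_{j+1}}. \tag{9}$$

**Combining the bounds.** By (7), (8), (9) and (4),
$$\mathbb E[\Phi(Y_q)-\Phi(Y)]+\frac{\Pr[\text{long}]}{\delta}\ge\frac{\gamma_j}{2\theta_{j+1}}-2s\Gamma=1 .$$
A step can be free only if $q$ is occupied. By (5) and $|E|\ge|V|/2$,
$$\Pr[\text{free}]\le\frac{\beta k}{|Q|}\le\frac{2\beta}M\le\frac\delta2 .$$
The lemma follows, since $\mathbb E[\mathrm{cost}(q)]=2+2\Pr[\text{long}]-2\Pr[\text{free}]$. ∎

### 6.4 Completing the proofs

*Proof of Theorem 2.2.* The satisfiable case was proved in Section 6.2. In the unsatisfiable case, consider first a lazy algorithm. Conditioned on its random bits and on the first $t-1$ requests, the request $r_t$ is uniform, so Lemma 6.4 applies. Summing over $t$ gives
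$$\mathbb E[\mathrm{ALG}]\ge(2+\delta)T-2\delta k\Gamma H(M).$$
By Lemma 5.1, a general algorithm saves at most another $4\beta k$. ∎

*Proof of Theorem 2.1.* Let $\epsilon=\delta/16$. Given a formula, build the space of Theorem 2.2. Run the assumed algorithm on it with distances divided by $4$, make it lazy, and measure its cost in the original distances.

If the formula is satisfiable, the expected cost on any sequence from $Q$ is at most $(2+\delta/4)T+\mathrm{poly}(n)T^{1-\mu}+4\beta k$. Take $T$ to be a sufficiently large polynomial in $n$. On uniform requests, the expected cost is then at most $(2+\delta/3)T$ in the satisfiable case, and at least $(2+2\delta/3)T$ otherwise. Every run costs between $0$ and $4T$. By Hoeffding's inequality, $O(1/\delta^2)$ independent runs distinguish the two cases with probability at least $2/3$.

If the algorithm is deterministic, we choose the requests deterministically too. In each round, simulate its response to every $q\in Q$, and request a client that maximizes $\mathrm{cost}(q)+2\delta\Phi(Y_q)$. This takes polynomial time, as the number of types is constant. A maximum is at least the average, so Lemma 6.4 gives the same lower bound in the unsatisfiable case. A single run now decides satisfiability. ∎

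## 7 The Running Time

In this section we prove Theorem 2.3. In Set Cover we are given sets $S_1,\dots,S_N$ with union $U$, and ask whether $\kappa\le N$ of them cover $U$. By adding empty sets, we may assume that $|U|\le N$. Under ETH this cannot be decided in time $f(\kappa)N^{o(\kappa)}$ for any computable $f$ [3]. That proof is a deterministic reduction, so under the randomized ETH it also applies to bounded-error algorithms.

**The space.** Let $k=4\kappa$. There are $\kappa$ disjoint *gadgets*. Each has four *rows* $Z,W_0,W_1,W_2$ of $N$ facilities each, and subscripts of $W$ are taken modulo $3$. We write $Z[a]$ and $W_j[a]$ for the $a$-th facility of a row. There are three kinds of footprints.

- Every row is a footprint.
- Every gadget has, for $j=1,\dots,N$, the footprint
$$\Lambda_j=\{W_j[a]:a<j\}\cup\{Z[j]\}\cup\{W_{j+1}[a]:a>j\}.$$
- Every element $e\in U$ has a footprint, consisting of the facilities $Z[a]$ with $e\in S_a$ in all the gadgets.

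Each footprint is shared by $D$ clients, numbered $0,\dots,D-1$, where $D$ is chosen below. Requesting a footprint at time $t$ means requesting its client number $t\bmod D$.

Suppose that $S_{a_1},\dots,S_{a_\kappa}$ cover $U$. Take facility $a_i$ of each of the four rows of gadget $i$. These $k$ facilities meet every footprint, so $\mathrm{STAT}\le2T$.

**The requests.** The *base sequence* first requests all $k$ rows. Then, for each gadget in turn, it requests
$$\Lambda_1,W_1,\ \Lambda_2,W_2,\ \dots,\ \Lambda_N,W_N,\quad W_0,W_1,W_2 .$$
Let $L$ be its length. A *test* is a prefix of the base sequence followed by an arbitrary footprint, which is repeated until the length is $L+1$. The number $G$ of tests is polynomial in $N$.

**Lemma 7.1.** *If no $\kappa$ sets cover $U$, then a deterministic lazy algorithm with $k$ servers, started from any state, makes a long step on some test.*

*Proof.* Suppose not. Then, after every prefix of the base sequence,

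$$\text{every footprint meets the footprint of some server.} \tag{10}$$

The $k$ rows are disjoint, so the first $k$ requests leave one server on each row. The remaining requests of the base sequence each lie within one gadget, so no server changes its gadget.

Fix a gadget. We claim that the server on $Z$ leaves it during the base sequence. Suppose that it does not, and put $\Lambda_0=W_1$. We show by induction that just before $\Lambda_j$ is requested, the other three servers stand on $\Lambda_{j-1}$, $W_{j+1}$ and $W_{j+2}$. This holds for $j=1$.

The footprint $\Lambda_j$ is disjoint from $\Lambda_{j-1}$ and from $W_{j+2}$, so it must be served from $W_{j+1}$. The next request, $W_j$, is then served from $\Lambda_{j-1}$ or from $\Lambda_j$. In the second case the four servers end on $Z,\Lambda_{j-1},W_j,W_{j+2}$. None of these meets $W_{j+1}$, contrary to (10). So the first case holds, and the three servers stand on $\Lambda_j$, $W_{j+2}$ and $W_j=W_{j+3}$, as required.

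For $j=N$, however, $\Lambda_N$ is also disjoint from $W_{N+1}$, so serving it is a long step. This proves the claim.

The row $Z$ is not requested again, and the last three requests of the gadget place servers on $W_0,W_1,W_2$. The fourth server thus ends on a row $W_j$ or on some $\Lambda_a$. So at the end of the base sequence, the servers' footprints contain at most one facility $Z[a]$ of each gadget. Applying (10) to the footprints of the elements, the corresponding sets $S_a$ cover $U$. This is a contradiction. ∎

*Proof of Theorem 2.3.* Let $g=G(L+1)$ and $D=2kg$, and let $T$ be a multiple of $D$. Request $T/(L+1)$ independent uniformly random tests, and make the algorithm lazy.

Suppose that there is no cover by $\kappa$ sets. Conditioned on the algorithm's random bits and on the past, each test causes a long step with probability at least $1/G$, by Lemma 7.1. The expected number of long steps is therefore at least $T/g$.

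Any $D$ consecutive requests are distinct clients, so each server makes at most one free step among them. Hence there are at most $kT/D=T/(2g)$ free steps. By (1), the expected cost is at least $(2+1/g)T$.

If there is a cover, an algorithm as in the theorem gives expected cost at most $2T+4f(k)n^{o(k)}T^{1-\mu}+4k$. Both $n$ and $g$ are bounded by fixed polynomials in $N$. Thus this cost is at most $(2+\frac1{2g})T$ for some $T=f_1(\kappa)N^{o(\kappa)}$, with $f_1$ computable.

Now $O(g^2)$ independent runs decide Set Cover with bounded error. The total time is $f_2(\kappa)N^{o(\kappa)}$ for a computable $f_2$, contradicting the randomized ETH. ∎

## 8 An Algorithm with Extra Servers

We learn a fractional placement, as in [10], and round it by sampling extra centers, as in [20].

*Proof of Proposition 2.4.* For a distribution $z$ on $X$, let $y_t(z,u)=k\cdot z(\{x:d(x,r_t)\le u\})$, and define
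$$f_t(z)=\int_0^1\big(1-y_t(z,u)\big)_+\,du .$$
This function is convex. If $z^*$ is uniform on an optimal set $C$, then $f_t(z^*)=d(r_t,C)$. A subgradient at a point $z_t$ is given by
$$g_t(x)=-k\int_0^1\mathbf 1\big[d(x,r_t)\le u\text{ and }y_t(z_t,u)<1\big]\,du\ \in[-k,0].$$

Generate $z_1,z_2,\dots$ by multiplicative weights over the $n$ points, with losses $l_t(x)=1+g_t(x)/k\in[0,1]$ and switching cost $\beta$. By [8, Theorem 8.1],

$$\sum_{t=1}^T\langle l_t,z_t-z^*\rangle+\beta\sum_{t=2}^T\|z_t-z_{t-1}\|_{TV}\le\sqrt{8\beta T\ln n}. \tag{11}$$

Each of the $\beta k$ servers independently keeps a home point distributed as $z_t$. Using an optimal coupling, it changes its home at time $t$ with probability $\|z_t-z_{t-1}\|_{TV}$. Each request is served by a round trip from the nearest home.

Write $y=y_t(z_t,u)$. The probability that no home is within distance $u$ of $r_t$ is at most $e^{-\beta y}$. We have $e^{-\beta y}\le(1-y)_++e^{-\beta}$, by convexity for $y\le1$ and by monotonicity for $y>1$. The expected cost of the round trip is therefore at most $2f_t(z_t)+2e^{-\beta}$.

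Reaching the initial homes costs at most $\beta k$. Later changes of home cost at most $\beta k\sum_t\|z_t-z_{t-1}\|_{TV}$ in expectation. Finally, $f_t(z_t)-f_t(z^*)\le k\langle l_t,z_t-z^*\rangle$. Summing these bounds and applying (11) gives
$$\mathbb E[\mathrm{ALG}]\le\mathrm{STAT}+2e^{-\beta}T+2k\sqrt{8\beta T\ln n}+\beta k . \qquad ∎$$

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[2] R.-D. Buhai et al. A better-than-2 approximation for $k$-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.

[3] J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.

[4] D. Christou. The competitive ratio of stochastic $k$-server. arXiv:2612.11992, 2026.

[5] D. Christou, S. Skoulakis and V. Cevher. Efficient online clustering with moving costs. *NeurIPS*, 2023.

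[6] R. Cogill and S. Lall. On decentralized policies for the stochastic $k$-server problem. arXiv:math/0605188, 2006.

[7] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. *STOC*, 2025.

[8] A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602, 2019.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[10] D. Fotakis, G. Piliouras and S. Skoulakis. Efficient online learning for dynamic $k$-clustering. arXiv:2106.04336, 2021.

[11] J. Goldwasser and W. Klostermeyer. Tight bounds for eternal dominating sets in graphs. *Discrete Math.*, 2008.

[12] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.

[13] W. Klostermeyer and G. MacGillivray. Eternal security in graphs of fixed independence number. *J. Combin. Math. Combin. Comput.*, 2007.

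[14] W. Klostermeyer and C. Mynhardt. Protecting a graph with mobile guards. arXiv:1407.5228, 2014.

[15] R. Kumar, R. Levin, J. Naor and D. Panigrahi. The randomized $k$-server conjecture is true, for i.i.d. requests. arXiv:2612.20155, 2026.

[16] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[17] M. Manasse, L. McGeoch and D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.

[18] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] N. Young. $K$-medians, facility location, and the Chernoff–Wald bound. *SODA*, 2000.
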